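\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\eps}{\varepsilon}
\newcommand{\ev}[1]{\langle #1\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}

\title{Solution Space and Storage Capacity of Polynomially Wide\\ Two-Layer Neural Networks at Large Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The storage capacity of a fully connected two-layer network is usually calculated with far fewer hidden units than inputs.
In this study, we solve the opposite regime rigorously at large margin.
We take $P=N^{\gamma+o(1)}$ Gaussian inputs in dimension $N$ with random labels, any non-affine Lipschitz activation, and a margin $\kappa\gg\sqrt{\log N}$.
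We assume $\gamma>2$ and exclude integers $\gamma$ at which the activation has a nonzero Hermite coefficient.
We determine the storage capacity and the Gardner free entropy at all loads below it.
They are given by the ground state and the entropy of a spherical spin glass that retains only the Hermite components of degree above $\gamma$.
All lower components are removed by a higher-order \emph{division of labor}, so the capacity per parameter is a descending staircase in $\gamma$.
For the same data, we obtain the sharp asymptotics of the smallest weight norm with which a bias-free two-layer ReLU network of any width can memorize the labels.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

The number of random patterns that a neural network can store measures its expressive power.
Gardner's method \cite{gardner} obtains this number from the volume of the weights that fit the patterns.

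Nishiyama and Ohzeki \cite{NO} applied the method to fully connected committee machines (FCMs) with $N$ inputs, $K$ hidden units and a generic activation.
Their replica calculation predicts that the hidden units divide the labor, which deletes the linear term from the kernel of the activation.
The calculation sends $N\to\infty$ before $K\to\infty$, and they note that it does not describe their experiments at small $N/K$.
When $K\gg N$, the $K\times K$ overlap matrix has more entries than the network has weights, and the saddle-point method loses its basis.

We ask what replaces this theory when $K\gg N$, and answer the question at large margin.
Consider $P=N^{\gamma+o(1)}$ random patterns, where $\gamma>2$ is not the degree of a Hermite component of the Lipschitz activation, and a margin $\kappa\gg\sqrt{\log N}$.
We prove that the division of labor deletes \emph{every} term of degree below $\gamma$ from the kernel, and costs nothing else at leading order.
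This gives the exact free entropy up to the capacity, including the loads at which the underlying spin glass breaks replica symmetry.

The large-margin regime is the one in which the number of weights is much larger than $P\log P$.
It contains the infinite-width maximum-margin problem, which describes the implicit bias of gradient descent in wide homogeneous networks \cite{CB}.

\subsection{Related works}

Committee machines with sign activations were analyzed in \cite{BHS,engel}.
Tree-like machines with generic activations were treated in \cite{BMZ,ZP}, and with full replica symmetry breaking in \cite{AMZ}.
These replica calculations, like \cite{NO}, take the input dimension to infinity first.
Widths proportional to $N$ have been studied in the teacher-student scenario, for example in \cite{maillard}.

On the rigorous side, Bubeck, Eldan, Lee and Mikulincer \cite{BELM} determined the total weight needed for memorization by ReLU networks with biases, up to logarithmic factors.
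A staircase indexed by polynomial degree is known for the test error of linearized networks \cite{GMMM,MZ}.
In our problem the hidden weights move by distances of order one, and the constant is a spin-glass ground state energy.

We use the Crisanti--Sommers formula \cite{CS,tal,chen} and its zero-temperature form \cite{ChenSen,JT}.
That perturbing the disorder produces many nearly orthogonal, nearly optimal states is an idea of Chatterjee \cite{chatterjee}; see \cite{HS} for spherical models.
We need much more than near-orthogonality, because the outputs of these states must cancel to accuracy $o(\sqrt{N/P})$.
We obtain this from rotation invariance.
The argument is related in spirit to the use of invariant polynomials of random tensors by Kunisky, Moore and Wein \cite{KMW}.

\subsection{Organization of this paper}

Section \ref{sec:analysis} defines the model and states the results.
Section \ref{sec:discussion} discusses them and their limits.
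Appendix \ref{app} contains the proofs.

\section{Spin-Glass Analysis}
\label{sec:analysis}

\subsection{Setup}

Let $\Sph$ be the unit sphere of $\R^N$ and $\sigma$ its uniform probability measure.
The dataset $\mathcal D$ consists of $P$ independent pairs $(x^\mu,y^\mu)$, where $x^\mu\sim\mathsf N(0,I_N)$ and $y^\mu$ is an independent uniform sign.
The width $K$ is even.
Half of the output weights $v_k$ are $+1$ and half are $-1$.
The output and the Gardner volume are
\begin{equation}
s(x)=\frac1{\sqrt K}\sum_{k=1}^K v_k\,g(w_k\cdot x),\qquad
Z=\sigma^{\otimes K}\bigl\{(w_k): y^\mu s(x^\mu)\ge\kappa\text{ for all }\mu\bigr\}.
\end{equation}
The load is $\alpha=P/(NK)$.
This is the model of \cite{NO}, with a factor $\sqrt N$ moved from the weights to the inputs and the total volume normalized to one.

Expand $g=\sum_kc_kh_k$ in orthonormal Hermite polynomials.
The following assumption holds throughout.

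\medskip\noindent
\textbf{Assumption A.}
The activation $g$ is Lipschitz and not affine.
As $N\to\infty$, $\log P/\log N\to\gamma\in(2,\infty)$.
If $\gamma$ is an integer, then $c_\gamma=0$.
\medskip

The excluded exponents are the even integers for ReLU and the odd integers for erf.
Put
\begin{equation}
p=\lfloor\gamma\rfloor+1\ge3,\qquad
g_>=\sum_{k\ge p}c_kh_k,\qquad
\xi(q)=\xi_\gamma(q)=\sum_{k>\gamma}c_k^2q^k .
\end{equation}
Then $0<\xi'(1)<\infty$.
For a function $\psi$, the correlation of one hidden unit with the labels is measured by
\begin{equation}
H_\psi(w)=\sqrt{\frac NP}\sum_{\mu=1}^Py^\mu\psi(w\cdot x^\mu).
\end{equation}

We write w.h.p.\ for ``with probability tending to one.''
We write $a\lesssim b$ if $a\le C(\log N)^Cb$ with $C$ independent of $N$ and $K$.
Unless indicated otherwise, $\|\cdot\|_r$ is the $L^r$ norm over all random arguments, with inputs standard Gaussian.

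\subsection{Main results}

\subsubsection{Free entropy}

Let $\mathcal H$ be the centered Gaussian process on $\Sph$ with covariance $N\xi(w\cdot w')$.
The Crisanti--Sommers formula \cite{tal,chen} states that $N^{-1}\E\log\int e^{\beta\mathcal H}d\sigma$ converges to
\begin{equation}
F(\beta)=\frac12\inf_{z,\hat q}\left\{\beta^2\int_0^1\xi'(q)z(q)\,dq+\int_0^{\hat q}\frac{dq}{\int_q^1z(t)\,dt}+\log(1-\hat q)\right\}.
\label{eq:CS}
\end{equation}
Here $z$ is a distribution function on $[0,1]$ with $z(\hat q)=1$ for some $\hat q<1$.
Its zero-temperature form \cite{ChenSen,JT} states that $N^{-1}\E\max\mathcal H$ converges to $u_*=\lim_{\beta\to\infty}F(\beta)/\beta$, where
\begin{equation}
u_*^2=\inf_\chi\ \int_0^1\xi''(q)\chi(q)\,dq\ \int_0^1\frac{dq}{\chi(q)}
\label{eq:GS}
\end{equation}
and $\chi$ ranges over positive, concave, nonincreasing functions on $[0,1)$.
We use the cited results for polynomial $\xi$ and pass to the series in Appendix \ref{app:univ}.
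Define
\begin{equation}
I(u)=\sup_{\beta\ge0}\{\beta u-F(\beta)\}.
\end{equation}

\begin{theorem}[Free entropy and capacity]
\label{thm:main}
Under Assumption A, suppose that $\kappa^2/\log N\to\infty$ and $\kappa\sqrt\alpha\to u\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If $u<u_*$, then $(NK)^{-1}\log Z\to-I(u)>-\infty$ in probability.
\item[(b)] If $u>u_*$, then w.h.p.\ there is no solution.
\end{enumerate}
\end{theorem}

In this theorem $K\asymp\kappa^2P/N\gg N$, and no upper bound on $K$ is needed.

\subsubsection{Division of labor}

Summing the constraints over $\mu$ shows that every solution satisfies
\begin{equation}
\frac1K\sum_kv_kH_g(w_k)\ge N\kappa\sqrt\alpha .
\label{eq:sum}
\end{equation}
Theorem \ref{thm:main} says that the $P$ constraints are equivalent, at leading exponential order, to this single constraint with $g$ replaced by $g_>$.
The next theorem gives the two halves of the equivalence.
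Let $\mathcal B$ be the class of all finite networks $\Phi(x)=\sum_ka_kg(w_k\cdot x)$ with $w_k\in\Sph$ and $\sum_k|a_k|\le1$.
It contains $s/\sqrt K$.

\begin{theorem}[Division of labor]
\label{thm:labor}
Under Assumption A, the following hold.
\begin{enumerate}
\item[(a)] W.h.p., uniformly over all $\Phi\in\mathcal B$ with $y^\mu\Phi(x^\mu)\ge0$ for every $\mu$,
\begin{equation}
\sum_{m<p}c_m^2\sum_{k,l}a_ka_l(w_k\cdot w_l)^m\lesssim\frac NP,
\qquad
\sum_ka_kH_g(w_k)=\sum_ka_kH_{g_>}(w_k)+o(N).
\label{eq:labor}
\end{equation}
\item[(b)] Let $0<u<u_*$ and $\eta>0$.
There are data-dependent probability measures $\nu_+,\nu_-$ on $\Sph$ whose moments agree up to degree $\lfloor\gamma\rfloor$, with $\E\KL(\nu_\pm\|\sigma)\le N(I(u)+\eta)$ for large $N$, such that w.h.p., for all $\mu$,
\begin{equation}
\left|\frac12\sqrt{\frac PN}\int g(w\cdot x^\mu)\,d(\nu_+-\nu_-)-uy^\mu\right|\le\eta,
\qquad
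\int e^{|w\cdot x^\mu|}d\nu_\pm\le C.
\label{eq:fit}
\end{equation}
\end{enumerate}
\end{theorem}

For degree $m$ to carry a fixed share of the margin, the double sum in \eqref{eq:labor} would have to be of order at least $N^{1-m}$.
Part (a) forbids this when $m<\gamma$.
Part (b) supplies distributions from which the positive and negative units can be drawn independently.
They cancel all low degrees exactly, have optimal entropy, and give every pattern nearly the same margin.

\begin{corollary}[Typical solutions]
\label{cor:typical}
In the setting of Theorem \ref{thm:main}(a), draw a solution uniformly.
For every $\eta>0$, both of the following tend to zero in probability: the fraction of units with $|v_kH_{g_>}(w_k)/N-u|>\eta$, and the fraction of patterns with $y^\mu s(x^\mu)>(1+\eta)\kappa$.
\end{corollary}

\subsubsection{The permutation-symmetric formula and its breakdown}

The kernel in \cite{NO} is $\xi_1(q)=\sum_{k>1}c_k^2q^k$.
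At large margin, the permutation-symmetric (PS) free entropy of that paper becomes $-u^2/(2\xi_1(1))$ in our normalization.
This formula survives with $\xi_\gamma$ in place of $\xi_1$, up to an explicit load.

\begin{corollary}
\label{cor:PS}
In Theorem \ref{thm:main}(a), the limit equals $-u^2/(2\xi(1))$ if
\begin{equation}
u^2\le\xi(1)^2\inf_{0<q<1}\frac{-\log(1-q)-q}{\xi(q)},
\label{eq:PS}
\end{equation}
and it is strictly smaller otherwise.
\end{corollary}

Since $\xi(q)=O(q^3)$, the infimum is attained away from $q=0$.
This is the signature of a discontinuous transition in the spin glass.
It occurs even for ReLU, for which \cite{NO} predicts a continuous transition when $K\ll N$.

\subsubsection{Storage capacity}

By Theorem \ref{thm:main}, the storage capacity per parameter is
\begin{equation}
\alpha_c=(1+o(1))\,\frac{u_*^2}{\kappa^2}.
\end{equation}
The expression \eqref{eq:GS} is superadditive in $\xi$, and Cauchy--Schwarz and the choice $\chi=1$ give
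\[
\Bigl(\int_0^1\sqrt{\xi''}\Bigr)^2\le u_*^2\le\xi'(1).
\]
Hence $u_*^2$ is constant between integers and drops by at least $4c_k^2(k-1)/k$ as $\gamma$ crosses $k$.

For ReLU with $2<\gamma<4$, we have $\xi''(q)=\{(1-q^2)^{-1/2}-1\}/(2\pi)$.
Thus $u_*^2\le1/4-1/(2\pi)<0.091$.
In comparison, the replica-symmetric capacity of \cite{NO} gives $\alpha\kappa^2\to1/4$, and \eqref{eq:GS} evaluated at $\xi_1$ is about $0.228$.

\subsubsection{Maximum margin and minimum norm}

The same constant governs networks with trainable output weights and unlimited width.

\begin{corollary}
\label{cor:norm}
Under Assumption A,
\[
\sqrt{\frac PN}\ \sup_{\Phi\in\mathcal B}\ \min_\mu y^\mu\Phi(x^\mu)\longrightarrow u_*\quad\text{in probability.}
\]
Any even width with $NK/(P\log N)\to\infty$ attains this limit, with $a_k=v_k/K$.
In particular, for $g=\mathrm{ReLU}$, the infimum of $\sum_k|a_k|\,|w_k|$ over bias-free networks of any width with all margins at least one is $(1+o(1))\,u_*^{-1}\sqrt{P/N}$ w.h.p.
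\end{corollary}

\section{Discussion}
\label{sec:discussion}

\subsection{Summary of results}

Under Assumption A and for $\kappa\gg\sqrt{\log N}$, we have determined the free entropy, the range of validity of the PS formula, and the storage capacity of the FCM.
Two activations whose Hermite coefficients agree above degree $\gamma$ have the same limits.
The comparison between activations therefore depends on the size of the dataset: each time $P$ passes a power $N^k$, degree $k$ stops contributing to memorization.

\subsection{Perspectives}

Three regimes are not covered.
The first is $\gamma\le2$, where the expansion in Appendix \ref{app:noise} loses its small parameter when a quadratic term is present.
The second is the window $P\asymp N^k$ with $c_k\ne0$, which should interpolate between two steps of the staircase.
The third is bounded $\kappa$, where the noise from sampling the hidden units is comparable to the margin.

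Our construction uses Gibbs measures at low temperature and is not an efficient algorithm.
Which part of the capacity can be reached by gradient descent remains open.

\appendix
\numberwithin{equation}{section}

\section{Details of the proofs}
\label{app}

A function of a Gaussian vector has \emph{rank at least $k$} if it is orthogonal to all polynomials of degree less than $k$.
Let $U_t$ be the Gaussian noise operator, which multiplies Hermite degree $k$ by $t^k$.
We use hypercontractivity in the form $\|U_tf\|_r\le\|f\|_{r'}$ for $1<r'\le r$ and $t^2\le(r'-1)/(r-1)$.

\subsection{The spin glass of one hidden unit}
\label{app:univ}

We first extend \eqref{eq:CS} and \eqref{eq:GS} from polynomials to $\xi$.
Let $\zeta$ be a tail of the series $\xi$, so that $\zeta(1)$ and $\zeta'(1)$ can be made arbitrarily small.
Removing $\zeta$ changes the finite-$N$ free energy and the right side of \eqref{eq:CS} by at most $\beta^2\zeta(1)/2$.
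By Sudakov--Fernique comparison with a linear process, the process with covariance $N\zeta$ has expected maximum at most $N\sqrt{\zeta'(1)}$.
Removing it thus changes the normalized expected maximum, and the free energy divided by $\beta$, by at most $\sqrt{\zeta'(1)}$.
In \eqref{eq:GS}, normalize $\chi(0)=1$, so that $1-q\le\chi\le1$.
Then $\int1/\chi$ is bounded for near-minimizers, and the infimum changes by $O(\zeta'(1))$.
This proves the extension.

The function $F$ is convex, and $F(\beta)-\xi(1)\beta^2/2$ is concave by \eqref{eq:CS}.
Hence $F$ is continuously differentiable, and $F'$ increases from $0$ to $u_*$.
Every $u\in(0,u_*)$ therefore equals $F'(\beta)$ for some $\beta>0$, and then $I(u)=\beta u-F(\beta)$.
Moreover $I$ is convex, $I(0)=0$, and $I(u)\ge u^2/(2\xi(1))$.
It is thus continuous and strictly increasing on $(0,u_*)$.

The next lemma is a standard Lindeberg argument; compare \cite{CH}.

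\begin{lemma}
\label{lem:univ}
Let $\psi=\psi_N$ satisfy $\|\psi\|_\infty\lesssim1$ and $\Delta=\|\psi-g_>\|_2\le1$.
For $|\beta|\le\log^2N$, the variable $N^{-1}\log\int e^{\beta H_\psi}d\sigma$ has variance $o(1)$.
Its mean differs from $N^{-1}\E\log\int e^{\beta\mathcal H}d\sigma$ by at most $C\beta^2\Delta+o(1)$, where $C$ depends only on $g$.
\end{lemma}

\begin{proof}
Put $\lambda=\beta\sqrt{N/P}$.
By the Efron--Stein inequality the variance is $\lesssim P\lambda^2/N^2\to0$.

Write $\beta\mathcal H=\lambda\sum_\mu X_\mu$ with independent Gaussian processes $X_\mu$ of covariance $\xi$.
Replace $y^\mu\psi(w\cdot x^\mu)$ by $X_\mu(w)$, one sample at a time.
Let $X$ be either term, and let $\ev\cdot$ be the Gibbs measure of the other terms.
Then
\[
\log\ev{e^{\lambda X}}=\lambda\ev X+\tfrac12\lambda^2(\ev{X^2}-\ev X^2)+\mathrm{Rem}.
\]
Taylor's formula and Jensen's inequality give $|\mathrm{Rem}|\le C|\lambda|^3\ev{|X|^3e^{|\lambda X|}}e^{|\lambda\ev X|}$, whose expectation is $\lesssim|\lambda|^3$.
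The first-order terms have mean zero.
The two covariance kernels differ uniformly by at most $C\Delta$.
Summing over the samples gives an error $CP\lambda^2\Delta+o(N)$, as $P|\lambda|^3\lesssim N\sqrt{N/P}$.
\end{proof}

\begin{lemma}
\label{lem:upper}
For fixed $\beta\ge0$, $N^{-1}\log\int e^{\pm\beta H_{g_>}}d\sigma\to F(\beta)$ in probability.
Moreover, w.h.p.\ $\max|H_{g_>}|\le N(u_*+o(1))$.
\end{lemma}

\begin{proof}
Let $\psi$ be $g_>$ with its argument clipped to $[-\log N,\log N]$.
Then $|g_>(t)-\psi(t)|\le C|t|^{p-1}\mathbf 1\{|t|>\log N\}$, so $\Delta$ is smaller than any power of $N$.

The Gaussian operator norm bound and a union bound show that w.h.p., for all $S\subset\{1,\dots,P\}$ and $w\in\Sph$,
\[
\sum_{\mu\in S}(w\cdot x^\mu)^2\le C(N+|S|\log P).
\]
For $S=\{\mu:|w\cdot x^\mu|>\log N\}$, the left side is at least $|S|\log^2N$, so it is at most $2CN$.
Since $2\le p-1\le\gamma$,
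\[
\max|H_{g_>}-H_\psi|\le C\sqrt{N/P}\,N^{(p-1)/2}\le N^{1/2+o(1)}.
\]
The first claim now follows from Lemma \ref{lem:univ}.

W.h.p.\ $H_\psi$ is $N^C$-Lipschitz.
Integrating over a small cap around a maximizer gives
\[
\max(\pm H_\psi)\le1+\beta^{-1}\Bigl(\log\int e^{\pm\beta H_\psi}d\sigma+CN\log N\Bigr).
\]
Take $\beta=\log^2N$, apply Lemma \ref{lem:univ}, and use $\log\int e^{\beta\mathcal H}d\sigma\le\beta\max\mathcal H$.
\end{proof}

\subsection{Cancellation of low degrees: proof of Theorem \ref{thm:labor}(a)}

The class $\mathcal B$ is the absolute convex hull of single units.
Symmetrization and the contraction principle \cite{LT}, applied to $|\cdot|$ and to $g-g(0)$, give
\[
\E\sup_{\mathcal B}\Bigl|\frac1P\sum_\mu y^\mu\Phi(x^\mu)\Bigr|
+\E\sup_{\mathcal B}\Bigl|\frac1P\sum_\mu|\Phi(x^\mu)|-\|\Phi\|_1\Bigr|\le C\sqrt{\frac NP}.
\]
When all margins are nonnegative, the two empirical sums coincide.
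So w.h.p.\ every such $\Phi$ has $\|\Phi\|_1\le\sqrt{N/P}\log N$.
Also $\|\Phi\|_2\le\|g\|_2$.
For $r=1+1/\log N$, interpolation gives $\|\Phi\|_r\lesssim\sqrt{N/P}$.

Let $\Phi_<$ be the part of $\Phi$ of Hermite degree below $p$.
Hypercontractivity gives
\[
\|\Phi_<\|_2\le(r-1)^{-(p-1)/2}\|\Phi\|_r\lesssim\sqrt{N/P}.
\]
This is the first claim of \eqref{eq:labor}, because $\E[h_m(w\cdot x)h_m(w'\cdot x)]=(w\cdot w')^m$.

By Assumption A, $\Phi_<$ has degree at most $j$, where $j$ is the largest integer strictly below $\gamma$.
Polynomials of degree at most $j$ form a space of dimension $O(N^j)$.
Expanding in an orthonormal basis of this space,
\[
\E\sup_{\deg f\le j,\ \|f\|_2\le1}\Bigl|\sum_\mu y^\mu f(x^\mu)\Bigr|^2\le CPN^j.
\]
Hence w.h.p.\ $\sqrt{N/P}\,|\sum_\mu y^\mu\Phi_<(x^\mu)|\lesssim N\sqrt{N^j/P}=o(N)$, which is the second claim. \qed

\subsection{Averaging over rotations}

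The following lemma is the source of all cancellations.
The bound \eqref{eq:taqqu} in its proof is a form of Taqqu's moment inequality \cite{taqqu}.

\begin{lemma}
\label{lem:rot}
Let $r\ge2$ be even, and let $f_0,\dots,f_d$ be functions on $\R^N$ of ranks at least $k_0,\dots,k_d$.
Assume that whenever $k_i\ge1$, the function $f_i$ depends only on a two-dimensional projection.
Put $m=\sum_ik_i$.
For a Haar orthogonal matrix $O$ and independent Gaussian $x_0,\dots,x_d$,
\[
\Bigl\|\E_O\prod_if_i(Ox_i)\Bigr\|_r\le\Bigl(\frac{C_rm}N\Bigr)^{m/4}\prod_i\|f_i\|_r .
\]
\end{lemma}

\begin{proof}
The $r$th power of the left side is $\E_{O_1,\dots,O_r}\prod_i\E_x\prod_{l=1}^rf_i(O_lx)$.
For $k_i=0$, H\"older's inequality bounds the $i$th factor by $\|f_i\|_r^r$.

For $k_i\ge1$, write $f_i(x)=f(Vx)$, where $V$ has two orthonormal rows.
Let $\rho_i$ be the largest operator norm of $VO_lO_{l'}^{\mathsf T}V^{\mathsf T}$ over $l\ne l'$.
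We claim that
\begin{equation}
\Bigl|\E_x\prod_lf_i(O_lx)\Bigr|\le(r^2\rho_i)^{rk_i/2}\|f_i\|_r^r.
\label{eq:taqqu}
\end{equation}
If $r^2\rho_i>1$, this is H\"older's inequality.
Otherwise put $a=r\rho_i$.
The joint covariance of the vectors $VO_lx$ is at least $(1-a)$ times the identity.
They can therefore be represented as $\sqrt a\,Y_l+\sqrt{1-a}\,Y_l'$, where each $Y_l$ is standard Gaussian and the $Y_l'$ are independent standard Gaussians, independent of $(Y_l)$.
Integrating out the $Y_l'$ and using H\"older's inequality and hypercontractivity, the left side of \eqref{eq:taqqu} is at most
\[
\|U_{\sqrt a}f\|_r^r\le\|U_{\sqrt{ra}}f\|_2^r\le(ra)^{rk_i/2}\|f\|_2^r.
\]
This proves the claim.

Each entry of $VO_lO_{l'}^{\mathsf T}V^{\mathsf T}$ is distributed as a coordinate of a uniform unit vector.
Thus $\|\rho_i\|_n\le C_r\sqrt{n/N}$ for $n\ge1$.
Multiply the bounds \eqref{eq:taqqu} and apply H\"older's inequality with $n=rm/2$.
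\end{proof}

\subsection{Gibbs measures averaged over resampled data}
\label{app:noise}

Fix $\beta>0$ and $\eps\in(0,1)$.
Choose a continuous, compactly supported $\varphi$ of rank at least $p$ with $\|\varphi-g_>\|_2\le\eps$.
This is possible because the rank condition has finite codimension.
Put
\[
B=\|\varphi\|_\infty,\qquad\lambda=\beta\sqrt{N/P},\qquad\theta_1=N^{1/2-p/4},\qquad\theta_2=N^{3/4}P^{-1/2}.
\]
Since $\gamma>2$ and $\gamma\ge p-1$, we have $\gamma>(p+1)/2$.
Hence $\theta_2\le\theta_1\le N^{-1/4}$ for large $N$.

For a dataset of $P$ or $P-1$ samples, let $\ev\cdot^\pm$ be the Gibbs measure with density proportional to $\exp(\pm\lambda\sum_\mu y^\mu\varphi(w\cdot x^\mu))$ with respect to $\sigma$.
Let $\E_\mu$ integrate out sample $\mu$, and let $R_\mu$ integrate out only the length $|x^\mu|$.
Define
\[
T=\prod_\mu\bigl(\eps\E_\mu+(1-\eps)R_\mu\bigr).
\]
Thus $T$ averages over a perturbed dataset in which every length is redrawn and each sample is replaced entirely with probability $\eps$.
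The perturbed dataset has the same law as the original.
Write $\bar\varphi_\mu(w)=R_\mu\varphi(w\cdot x^\mu)$.

We also need the linear response operator $L$ on $L^2(\sigma)$, defined by
\[
\int a\,Lb\,d\sigma=\E\cov(a,b),
\]
where the covariance is under the Gibbs measure with one sample removed.
The mean of this measure is $\sigma$, so $\|L\|\le1$.
The operator $L$ commutes with rotations, so it preserves each space of spherical harmonics.

\begin{lemma}
\label{lem:noise}
Let $A$ be a fixed function of $(w\cdot x,\,w'\cdot x,\,w\cdot w')$ of at most exponential growth.
Suppose that for all $w,w'$ it has rank at least $k$ in $x$, where $0\le k\le p$.
Let $x$ be independent of the data, and let $M^\pm=\ev A^\pm$ be the average over two replicas $w,w'$.
Put $M_\emptyset=\E_{\mathcal D}M^+=\E_{\mathcal D}M^-$.
For every fixed even $r$,
\begin{equation}
\|M_\emptyset\|_r\lesssim N^{-k/4},\qquad\|TM^\pm-M_\emptyset\|_r\lesssim N^{-k/4}\theta_1.
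\label{eq:noise1}
\end{equation}
If $A$ does not depend on $w'$, then, with $\ell=2(1-\eps)\lambda\sum_\mu y^\mu L\bar\varphi_\mu$,
\begin{equation}
\Bigl\|T(M^+-M^-)-\int A\,\ell\,d\sigma\Bigr\|_r\lesssim N^{-k/4}\theta_1(\theta_1^2+\theta_2).
\label{eq:noise2}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Decomposition over samples.}
The Hoeffding decomposition is
\[
M^+=\sum_SM_S,\qquad M_S=\prod_{\mu\in S}(1-\E_\mu)\prod_{\mu\notin S}\E_\mu\,M^+.
\]
We have $TM_S=(1-\eps)^{|S|}\prod_{\mu\in S}R_\mu M_S$, and each $R_\mu$ is an $L^r$ contraction.
If $\E[Y|X]=0$, then $\|X+Y\|_r^2\le\|X\|_r^2+(r-1)\|Y\|_r^2$ \cite{rio}.
Applying this to one sample after another shows that any Hoeffding components $f_S$ satisfy
\begin{equation}
\Bigl\|\sum_{|S|=d}f_S\Bigr\|_r\le(rP)^{d/2}\max_{|S|=d}\|f_S\|_r.
\label{eq:level}
\end{equation}

\emph{One component.}
Let $d=|S|\le d_*=\lceil\log^2N\rceil$.
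Let $\ev\cdot_0$ be the Gibbs measure without the samples in $S$.
Put $t_\mu=\lambda y^\mu$ and $J(w)=\sum_{\mu\in S}t_\mu\varphi(w\cdot x^\mu)$.
Then
\[
M^+=\frac{\ev{Ae^{J(w)+J(w')}}_0}{(1+\ev{e^J-1}_0)^2}.
\]
Expand the exponentials and the denominator, and write products of averages with independent replicas $w^1,w^2,\dots$.
Each resulting term has the form
\begin{equation}
c\,\Bigl\langle A(w^1,w^2,x)\prod_{\mu\in S}t_\mu^{n_\mu}\prod_{j=1}^{n_\mu}\varphi(w^{i(\mu,j)}\cdot x^\mu)\Bigr\rangle_0 .
\label{eq:term}
\end{equation}
For a given multi-index $\mathbf n=(n_\mu)$, the sum of $|c|$ is the coefficient of $t^{\mathbf n}$ in $e^{2\Sigma}(2-e^\Sigma)^{-2}$, where $\Sigma=\sum_\mu t_\mu$.
This series has nonnegative coefficients, and its value at $\Sigma=1/2$ is less than $25$.
The sum of $|c|$ is therefore at most $25(2d_*)^{|\mathbf n|}$.
The expansion converges absolutely because $d_*B\lambda\to0$.

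The operator $1-\E_\mu$ acts only on the factor of \eqref{eq:term} that belongs to sample $\mu$.
If $n_\mu=0$, it annihilates the term.
Otherwise it leaves $t_\mu^{n_\mu}$ times a function of $x^\mu$ that is bounded by $2B^{n_\mu}$ and has rank at least $k(n_\mu)$, where
\[
k(1)=p,\qquad k(2)=1,\qquad k(n)=0\quad(n\ge3).
\]
The value $k(2)=1$ comes from the centering.

The law of $\ev\cdot_0$ is rotation invariant.
After the samples outside $S$ are integrated out, we may thus apply a common Haar rotation to all replicas.
Each term becomes a mixture of the averages in Lemma \ref{lem:rot}.
Let $\delta=(C_rp(d_*+1)/N)^{1/4}\lesssim N^{-1/4}$.
The part $M_{S,\mathbf n}$ of $M_S$ with multi-index $\mathbf n$ then obeys
\begin{equation}
P^{d/2}\|M_{S,\mathbf n}\|_r\le C\delta^k\prod_{\mu\in S}\omega(n_\mu),
\qquad
\omega(n)=2\sqrt P\,(2d_*B\lambda)^n\delta^{k(n)} .
\label{eq:component}
\end{equation}
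Here
\[
\omega(1)\lesssim\theta_1,\qquad\omega(2)\lesssim\theta_2,\qquad\sum_{n\ge3}\omega(n)\lesssim N^{3/2}/P=\theta_2^2 .
\]

\emph{Summation.}
The case $d=0$ gives the first bound in \eqref{eq:noise1}.
By \eqref{eq:level} and \eqref{eq:component}, the levels $1\le d\le d_*$ contribute at most
\[
C\delta^k\sum_{d\ge1}\Bigl(\sqrt r\sum_n\omega(n)\Bigr)^d\lesssim N^{-k/4}\theta_1.
\]
By orthogonality, the remaining levels of $TM^+$ have $L^2$ norm at most $C(1-\eps)^{d_*}$.
Their $L^{2r}$ norm is bounded, since the same is true of $TM^+$ and of the low levels.
By interpolation, their $L^r$ norm is smaller than any power of $N$.
This proves \eqref{eq:noise1}.

Finally, $M^-$ is obtained from $M^+$ by reversing all labels, so only terms with odd $|\mathbf n|$ survive in $M^+-M^-$.
After $T$ is applied, those with $|\mathbf n|=1$ sum to $\int A\ell\,d\sigma$.
The others have $d=1$ and $n\ge3$, or $d=2$ and some $n_\mu\ge2$, or $d\ge3$.
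By \eqref{eq:component}, their total is $\lesssim N^{-k/4}(\theta_2^2+\theta_1\theta_2+\theta_1^3)$.
This proves \eqref{eq:noise2}.
\end{proof}

\subsection{Construction of solutions: proof of Theorem \ref{thm:labor}(b)}

Choose $\beta$ with $F'(\beta)=u$.
We take $\eps$ small at the end.
Let $\pi_\pm=T\ev\cdot^\pm$ be the averaged Gibbs measures of the full dataset, and put $\pi=\pi_+-\pi_-$.
Let $\Pi$ be the orthogonal projection of $L^2(\sigma)$ onto polynomials of degree below $p$.

\paragraph{Step 1: low moments.}
Let $f$ be the polynomial of degree below $p$ such that $f\sigma$ and $\pi$ have the same moments of degree below $p$.
We claim that $\E\int f^2d\sigma\to0$.
We treat $\ell\sigma$ and $\pi-\ell\sigma$ separately.

Put $t=w\cdot x$ and $\tau=\sqrt N\,t/|x|$.
Conditionally on $t$, the variable $|x|^2-t^2$ is chi-squared with $N-1$ degrees of freedom.
Hence $\E[\tau^k|t]=t^k(1+O(1/N))$, uniformly for bounded $t$.
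For $k<p$ we obtain
\[
\int\bar\varphi_\mu(w)\Bigl(\frac{\sqrt N\,w\cdot x^\mu}{|x^\mu|}\Bigr)^kd\sigma=\E[\varphi(t)\tau^k]=O(1/N).
\]
The function $\Pi\bar\varphi_\mu$ is a polynomial in $\tau$, and the moments of $\tau$ converge to Gaussian moments.
Thus $\|\Pi\bar\varphi_\mu\|_{L^2(\sigma)}=O(1/N)$.
Since the labels are independent and $L$ commutes with $\Pi$,
\[
\E\int(\Pi\ell)^2d\sigma\le CP\lambda^2N^{-2}=O(1/N).
\]

Next let $1\le k<p$.
Applying \eqref{eq:noise2} with $A=h_k(w\cdot x)$ and $r=2$ bounds the root mean square Frobenius norm of the tensor $\int w^{\otimes k}d(\pi-\ell\sigma)$.
A spherical harmonic of degree $k$ and unit norm is the pairing of $w^{\otimes k}$ with a traceless symmetric tensor of squared norm $N(N+2)\cdots(N+2k-2)/k!$.
The degree-$k$ harmonic part of $\pi-\ell\sigma$ therefore has root mean square norm
\[
\lesssim N^{k/2}N^{-k/4}\theta_1(\theta_1^2+\theta_2)\le N^{1/4}(\theta_1^2+\theta_2)\le N^{-1/4}+N/\sqrt P.
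\]
This tends to zero as a power of $N$.
Since $\pi$ has total mass zero, the claim follows.

Write $f=f^+-f^-$ for the positive and negative parts, and put $b=\int f^+d\sigma=\int f^-d\sigma$.
Define
\[
\nu_\pm=\frac{\pi_\pm+f^\mp\sigma}{1+b}.
\]
These are probability measures with equal moments of degree below $p$, and $b\to0$ in probability.
Let $G(\cdot,x)$ be the image of $w\mapsto g_>(w\cdot x)$ under $1-\Pi$.
Since $g-g_>$ is a polynomial of degree below $p$,
\begin{equation}
\int g(w\cdot x)\,d(\nu_+-\nu_-)=\frac1{1+b}\int G(w,x)\,d\pi .
\label{eq:output}
\end{equation}

\paragraph{Step 2: outputs on the patterns.}
W.h.p.\ all inputs satisfy $\bigl||x^\mu|^2-N\bigr|\le N^{2/3}$.
Uniformly on this shell,
\begin{equation}
\sup_w|\bar\varphi_\mu(w)-\varphi(w\cdot x^\mu)|=o(1),\qquad
|G(w,x^\mu)-g_>(w\cdot x^\mu)|\le o(1)\,e^{|w\cdot x^\mu|}.
\label{eq:shell}
\end{equation}
The first bound holds because $\varphi$ is continuous with compact support.
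For the second, the law of $w\cdot x^\mu$ under $\sigma$ converges to the Gaussian together with its moments.
The projection of $g_>$ onto polynomials of degree below $p$ thus has coefficients tending to zero.

Fix $\mu$ and write $x=x^\mu$, $y=y^\mu$.
Let the subscript $0$ now denote the Gibbs measure without sample $\mu$.
Expand the factor of that sample to first order in $\lambda$, and apply $T$.
If the sample is replaced, the first-order term has mean zero.
Using \eqref{eq:shell}, we get
\begin{equation}
\int G\,d\pi_\pm=T\ev G_0^\pm\pm(1-\eps)\lambda y\,T\cov_0^\pm(g_>,\varphi)+o(\lambda)\,T\ev{e^{|w\cdot x|}}_0^\pm ,
\label{eq:cavity}
\end{equation}
where $g_>$ and $\varphi$ are evaluated at $w\cdot x$.
The measures on the right do not depend on $x$, so Lemma \ref{lem:noise} applies to each term.

For the first term, take $A=g_>(w\cdot x)$ and $k=p$.
The contribution $M_\emptyset$ cancels between the two signs, which leaves
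\[
\|T\ev{g_>}_0^+-T\ev{g_>}_0^-\|_r\lesssim N^{-p/4}\theta_1=N^{(1-p)/2}.
\]
On a function of $w\cdot x$, applying $\Pi$ in $w$ is the same as applying it in $x/|x|$.
By hypercontractivity on the sphere \cite{beckner}, $\Pi$ is bounded on $L^r(\sigma)$ uniformly in $N$.
So the same bound holds with $G$ in place of $g_>$.
Since $\gamma<p$, this bound is at most $\lambda N^{-c}$ for some $c>0$ that does not depend on $r$.

For the other two terms, apply \eqref{eq:noise1} with $k=1$ to $A-\E_xA$.
This gives $\|TM^\pm-\E M^\pm\|_r\lesssim N^{-1/4}$ for every admissible $A$.
Therefore $T\cov_0^\pm(g_>,\varphi)$ concentrates around the number $\varrho_N=\E\cov_0^+(g_>,\varphi)$, and $T\ev{e^{|w\cdot x|}}_0^\pm$ concentrates around a constant.

Take $r$ large enough that Markov's inequality survives a union bound over the $P$ patterns.
By \eqref{eq:output} and \eqref{eq:cavity}, w.h.p.\ and uniformly in $\mu$,
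\begin{equation}
\frac12\sqrt{\frac PN}\int g(w\cdot x^\mu)\,d(\nu_+-\nu_-)=(1-\eps)\beta\varrho_N\,y^\mu+o(1).
\label{eq:margin}
\end{equation}
The exponential moment in \eqref{eq:fit} is bounded for $\pi_\pm$ because one sample changes a Gibbs density by a factor of at most $e^{2B\lambda}$.
It is bounded for $f^\mp\sigma$ by Cauchy--Schwarz.

\paragraph{Step 3: margin and entropy.}
Let $F_N(\beta)=N^{-1}\E\log\int e^{\beta H_\varphi}d\sigma$.
The same one-sample expansion gives
\[
F_N'(\beta)=\sqrt{P/N}\;\E\bigl[y\ev{\varphi(w\cdot x)}^+\bigr]=\beta\,\E\var_0^+(\varphi)+O(\lambda).
\]
By Cauchy--Schwarz, $|\varrho_N-\E\var_0^+(\varphi)|\le\eps\|\varphi\|_2$.

By Lemma \ref{lem:univ}, $F_N$ is asymptotically within $C\eps$ of $F$ at every point of $[0,\beta+1]$.
Both functions are convex and $F$ is differentiable.
So $\limsup_N|F_N'(\beta)-u|\to0$ as $\eps\to0$.
For small $\eps$, \eqref{eq:margin} therefore implies \eqref{eq:fit}.

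Relative entropy is convex, and the perturbed dataset has the original law.
Hence
\[
\E\KL(\pi_\pm\|\sigma)\le\E\KL(\ev\cdot^\pm\|\sigma)=N\bigl(\beta F_N'(\beta)-F_N(\beta)\bigr).
\]
For small $\eps$ and large $N$, this is at most $N(I(u)+\eta/2)$.
Convexity and the inequalities $t\log t\le t^2$ and $-b\log b\le1$ also give
\[
\KL(\nu_\pm\|\sigma)\le\KL(\pi_\pm\|\sigma)+\int f^2d\sigma+1.
\]
Together with Step 1, this completes the proof. \qed

\subsection{The free entropy and the storage capacity}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:sum} and Theorem \ref{thm:labor}(a), w.h.p.\ every solution satisfies
\begin{equation}
\sum_kv_kH_{g_>}(w_k)\ge NK(u-o(1)).
\label{eq:necessary}
\end{equation}
If $u>u_*$, this contradicts Lemma \ref{lem:upper}, which proves (b).

Now let $u<u_*$ and $F'(\beta)=u$.
By \eqref{eq:necessary} and Lemma \ref{lem:upper}, w.h.p.
\begin{equation}
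Z\le e^{-\beta NK(u-o(1))}\prod_k\int e^{\beta v_kH_{g_>}}d\sigma=e^{-NK(I(u)-o(1))}.
\label{eq:chernoff}
\end{equation}

For the reverse bound, choose $u'\in(u,u_*)$ and $0<\eta<(u'-u)/2$.
Take $\nu_\pm$ from Theorem \ref{thm:labor}(b) at $u'$.
Let $\mathbb Q$ be the law under which the units are independent, with $w_k\sim\nu_{v_k}$.
By \eqref{eq:fit}, w.h.p.
\[
y^\mu\,\E_{\mathbb Q}\,s(x^\mu)\ge(u'-\eta)/\sqrt\alpha\ge(1+c)\kappa
\]
for all $\mu$ and some $c>0$.
The summands of $s(x^\mu)$ are uniformly subexponential by \eqref{eq:fit}, and $K\ge\kappa^2$ for large $N$.
By Bernstein's inequality, the $\mathbb Q$-probability that some constraint fails is at most $Pe^{-c'\kappa^2}$, which tends to zero.

The data-processing inequality gives $\KL(\mathbb Q\|\sigma^{\otimes K})\ge(1-o(1))\log(1/Z)-\log2$.
Let $Y_N=(NK)^{-1}\KL(\mathbb Q\|\sigma^{\otimes K})\ge0$.
Combining with \eqref{eq:chernoff}, we have w.h.p.
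\[
I(u)-o(1)\le-\frac{\log Z}{NK}\le(1+o(1))Y_N+o(1),
\]
while $\E Y_N\le I(u')+\eta$.
In particular, $Y_N\ge I(u)-o(1)$ w.h.p.
By Markov's inequality, for every $t>0$,
\[
\limsup_N\ \Pr\Bigl(-\frac{\log Z}{NK}>I(u)+2t\Bigr)\le\frac{I(u')-I(u)+\eta}t .
\]
Letting $u'\downarrow u$ proves (a).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:typical}]
Let $F'(\beta)=u$.
By Lemma \ref{lem:upper} at nearby values of $\beta$ and differentiability of $F$, w.h.p.\ the probability measure proportional to $e^{\pm\beta H_{g_>}}\sigma$ gives mass at most $e^{-cN}$ to $\{|{\pm H_{g_>}}/N-u|>\eta\}$.
Restricting \eqref{eq:chernoff} to configurations with at least $\eta'K$ such units gains a factor $2^Ke^{-c\eta'NK}$.
By Theorem \ref{thm:main}(a), they form a vanishing fraction of the solutions.

For small $\eta'>0$, the argument for \eqref{eq:chernoff} also bounds the volume of solutions with average margin at least $(1+\eta')\kappa$ by $\exp\{-NK(I((1+\eta')u)-o(1))\}$.
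This is negligible because $I$ is strictly increasing.
In any other solution, all margins are at least $\kappa$, so at most a fraction $\eta'/\eta$ of them exceed $(1+\eta)\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:PS}]
The functional in \eqref{eq:CS} is convex in $z$ and equals $\beta^2\xi(1)/2$ at $z\equiv1$.
Its derivative there, toward the distribution function of a point mass at $q$, is
\[
-\tfrac12\{\beta^2\xi(q)+\log(1-q)+q\}.
\]
Thus $F(\beta)=\beta^2\xi(1)/2$ exactly when this is nonnegative for every $q$, which is Talagrand's criterion \cite{tal}.
Since $F$ is convex, differentiable and bounded above by this parabola, $I(u)=u^2/(2\xi(1))$ exactly when the two touch at $\beta=u/\xi(1)$.
This is \eqref{eq:PS}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:norm}]
For $\Phi\in\mathcal B$ with nonnegative margins, Theorem \ref{thm:labor}(a) and Lemma \ref{lem:upper} give w.h.p.
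\[
\sqrt{NP}\,\min_\mu y^\mu\Phi(x^\mu)\le\sum_ka_kH_g(w_k)\le N(u_*+o(1)).
\]
Conversely, for any $u<u_*$, apply Theorem \ref{thm:main}(a) with $\kappa=u\sqrt{NK/P}$ and take $\Phi=s/\sqrt K$.
The statement for ReLU follows by positive homogeneity.
\end{proof}

\end{document}
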